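\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\newtheorem{problem}{Problem}[section]
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\Bstar}{\mathbf{B}^\star}
\newcommand{\Bhat}{\widehat{\mathbf{B}}}
\newcommand{\Op}{\mathfrak{X}}
\newcommand{\Spike}{\mathfrak{N}}
\newcommand{\cut}{\mathfrak{c}}
\newcommand{\gmin}{\gamma_{\min}}
\newcommand{\gmax}{\gamma_{\max}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nF}[1]{\|#1\|_F}
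\newcommand{\nN}[1]{\|#1\|_*}
\newcommand{\nO}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\nL}[1]{\|#1\|_{L^2(\Pi)}}

\title{On Restricted Strong Convexity in Trace Regression:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of \citet{HB} that the sampling
operator of trace regression satisfies \emph{restricted strong convexity} under a
general sampling distribution. The known routes to this theorem chain together
symmetrization, contraction, and Talagrand's concentration inequality for empirical
processes. We replace all three by one inequality, which we check by hand for a single
observation and extend to $n$ observations by Jensen's inequality. The proof uses no
peeling and cites no result on empirical processes. It gives the theorem under the
original assumptions, with a smaller tolerance term, an explicit tail probability, and
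no condition on the sample size. We also derive the resulting error bounds for
trace-norm penalized estimators and their cross-validated version.
\end{abstract}

\section{Introduction}

In trace regression one observes
\begin{equation}\label{eq:model}
Y_i=\operatorname{tr}(\Bstar\bX_i^\top)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
and wants to recover the low-rank matrix $\Bstar\in\IR^{d_r\times d_c}$. The
$\varepsilon_i$ are noise variables, and the $\bX_i$ are independent draws from a
distribution $\Pi$. Several familiar problems arise from particular choices of $\Pi$.
\begin{itemize}
\item \textbf{Matrix completion:} each $\bX_i$ has one non-zero entry.
\item \textbf{Multi-task learning:} each $\bX_i$ has one non-zero row.
\item \textbf{Compressed sensing:} each $\bX_i$ is a Gaussian matrix, or an outer
product of two Gaussian vectors.
\end{itemize}

The standard estimator is least squares with a trace-norm penalty. Its analysis rests on
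restricted strong convexity (RSC), a uniform lower bound on
$\frac1n\sum_i\operatorname{tr}(\bA\bX_i^\top)^2$ over matrices $\bA$ that are nearly
low-rank and not too spiky. \citet{NW12} and \citet{Klopp} established RSC for matrix
completion. The main theorem of \citet{HB} establishes it for a general $\Pi$, and so
treats all of the above examples together.

Their proof cuts the constraint set into infinitely many shells (peeling). On each
shell it applies symmetrization, contraction, and the version due to \citet{Massart} of
the concentration inequality of \citet{Tal}. This scheme is still in use; see
\citet{WW} for a recent instance and \citet{LW} for a refined peeling argument. The
shortest alternative we know is to rescale all matrices to one shell, and then to apply
Theorem~2.1 of \citet{BBM} and the contraction inequality of \citet{LT}. That removes
the peeling, but not the hard step: the cited theorem is itself deduced from
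Talagrand's inequality, in the form that \citet{Bousquet} proved by the entropy method.

\paragraph{Contributions.} We show that the hard step can be avoided.
\begin{enumerate}
\item[(i)] We bound the \emph{logarithm of an exponential moment} of the relevant
supremum directly by the \emph{expectation} of a linear Rademacher process
(Lemma~\ref{lem:key}). The tools are the bound $e^{-q}\le1-q+q^2/2$ for $q\ge0$, and
Jensen's inequality.

The process in the lemma is a shifted empirical process, as studied by \citet{LM} and
\citet{ZH}. The closest result in form that we know is due to \citet{KRV}, who control
exponential moments of offset processes through an exponential Efron--Stein inequality.
\citet{Pan} simplifies the proof of Talagrand's inequality by reducing it to
concentration on the discrete cube. Our argument needs neither input.

Two of its devices are borrowed. Carrying an arbitrary function inside the supremum,
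and exchanging two indices to remove an absolute value, come from the proof of the
contraction inequality \citep{LT,MZ}. Proving an exponential bound one coordinate at a
time is also classical \citep{Maurey,Tal,Samson}. To our knowledge, the new point is
that for bounded nonnegative functions a single such step accounts for symmetrization,
contraction, and concentration together.

\item[(ii)] We deduce the RSC theorem from this lemma by one application of Markov's
inequality (Theorem~\ref{thm:rsc}). The constant $93$ of \citet{HB} becomes $81$, and
their condition on the sample size disappears. The deduction uses two standard
reductions: rescaling in a star-shaped set \citep{Men02,BBM}, and replacing the square
by a bounded Lipschitz minorant \citep[Section~14.2]{Wain}.

\item[(iii)] For completeness, we derive the estimation and cross-validation bounds
that \citet{HB} base on RSC. These derivations condense their arguments, and we claim
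no new idea in them.
\end{enumerate}

\paragraph{Organization of the paper.} Section~\ref{sec:notation} fixes the setting.
Section~\ref{sec:bounds} states the RSC theorem and derives the error bound, and
Section~\ref{sec:cv} treats cross-validation. The whole proof of the RSC theorem is in
Appendices~\ref{sec:aux} and~\ref{sec:pf-rsc}. Appendix~\ref{sec:pf-det} proves a
standard deterministic lemma that is needed only for the error bound.

\section{Notation and Problem Formulation}\label{sec:notation}

Matrices are written in bold, and $\ip{\bA,\bB}:=\operatorname{tr}(\bA\bB^\top)$. We
write $\nF{\cdot}$, $\nO{\cdot}$, and $\nN{\cdot}$ for the Frobenius, operator, and
trace norms, so that $\ip{\bA,\bB}\le\nO{\bA}\nN{\bB}$. The symbols $\vee$ and $\wedge$
stand for maximum and minimum. Throughout, $\bX$ has law $\Pi$, and
\[
\nL{\bA}^2:=\E\ip{\bX,\bA}^2,\qquad
\Op(\bA):=\big(\ip{\bX_1,\bA},\dots,\ip{\bX_n,\bA}\big).
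\]
Spikiness is measured by an arbitrary fixed norm or semi-norm $\Spike$ on
$\IR^{d_r\times d_c}$.

\begin{problem}
The matrices $\bX_1,\dots,\bX_n$ are i.i.d.\ with law $\Pi$, and $\Bstar$ has rank
$r\ge1$. Given the pairs $(\bX_i,Y_i)$ of \eqref{eq:model}, estimate $\Bstar$.
\end{problem}

With $\zeta_1,\dots,\zeta_n$ independent uniform signs, independent of the data, we set
\[
\bS:=\frac1n\sum_{i=1}^n\varepsilon_i\bX_i,\qquad
\bS_R:=\frac1n\sum_{i=1}^n\zeta_i\bX_i,\qquad
R:=\E\nO{\bS_R}.
\]

\section{Estimation Method and Tail Bounds}\label{sec:bounds}

The three assumptions and the family of estimators in this section are those of
\citet{HB}.

\subsection{Estimation}

\begin{asmp}\label{as:spike}
A number $b^\star>0$ with $\Spike(\Bstar)\le b^\star$ is given.
\end{asmp}

For $\lambda>0$, let $\mathcal L(\bB):=\frac1n\|Y-\Op(\bB)\|_2^2+\lambda\nN{\bB}$. We
allow any estimator $\Bhat$ such that
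\begin{equation}\label{eq:good}
\Spike(\Bhat)\le b^\star\qquad\text{and}\qquad\mathcal L(\Bhat)\le\mathcal L(\Bstar).
\end{equation}
The following standard fact, proved in Appendix~\ref{sec:pf-det}, shows why a lower
bound on $\|\Op(\cdot)\|_2$ is what one needs.

\begin{lem}\label{lem:det}
If $\lambda\ge3\nO{\bS}$ and $\Bhat$ satisfies \eqref{eq:good}, then
$\bD:=\Bhat-\Bstar$ satisfies
\[
\nN{\bD}\le\sqrt{72r}\,\nF{\bD}\qquad\text{and}\qquad
\frac1n\|\Op(\bD)\|_2^2\le\frac53\lambda\sqrt{2r}\,\nF{\bD}.
\]
\end{lem}

\subsection{Restricted strong convexity and the error bound}

Two conditions are placed on $\Pi$.

\begin{asmp}\label{as:gamma}
There are $\gmin,\gmax>0$ with
$\gmin\nF{\bA}^2\le\nL{\bA}^2\le\gmax\nF{\bA}^2$ for every $\bA$.
\end{asmp}

\begin{asmp}\label{as:cut}
There is $\cut>0$ such that, whenever $\Spike(\bA)\le1$,
\[
\E\Big[\ip{\bX,\bA}^2\,\mathbb I\big(|\ip{\bX,\bA}|\le\cut\big)\Big]
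\ge\tfrac12\nL{\bA}^2 .
\]
\end{asmp}

\begin{thm}[Restricted Strong Convexity]\label{thm:rsc}
Let Assumptions~\ref{as:gamma} and~\ref{as:cut} hold. For $\eta>0$, define
\[
\mathcal K(\eta):=\big\{\bA:\ \Spike(\bA)\le1,\ \nN{\bA}\le\sqrt\eta\,\nF{\bA}\big\},
\qquad s_0:=18\,\cut R\sqrt{\eta/\gmin}.
\]
\begin{enumerate}
\item[(a)] Let $\theta>0$. With probability at least
$1-\exp\big(-\frac{n\theta}{1296\,\cut^2}\big)$, every $\bA\in\mathcal K(\eta)$ with
$\nL{\bA}^2\ge\theta$ satisfies
\begin{equation}\label{eq:rsc}
\frac1n\|\Op(\bA)\|_2^2\ge\frac14\nL{\bA}^2
-\frac{81\,\eta\,\cut^2}{\gmin}\big(\E\nO{\bS_R}\big)^2 .
\end{equation}
\item[(b)] Let $s>0$ and $s\ge s_0$. With probability at least
$1-\exp\big(-\frac{ns^2}{1296\,\cut^2}\big)$, every $\bA\in\mathcal K(\eta)$ with
$\nL{\bA}\ge s$ satisfies
\begin{equation}\label{eq:rsc-hom}
\frac1n\|\Op(\bA)\|_2^2\ge\frac14\nL{\bA}^2 .
\end{equation}
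\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{sec:pf-rsc}; here is its outline. Part (a) follows from
part (b), because the right-hand side of \eqref{eq:rsc} is negative when
$\nL{\bA}<s_0$. In part (b), homogeneity lets us assume $\nL{\bA}=s$. We cap each square
at $\cut^2$ and measure sums in a suitable unit $\tau$. The slightly discounted mean of
the capped sum is at least $35\tau$. A violation of \eqref{eq:rsc-hom} makes the sum at
most $18\tau$. By Lemma~\ref{lem:key}, uniformity in $\bA$ costs at most $16\tau$.
Markov's inequality turns the remaining $\tau$ into the probability $e^{-\tau}$.

\begin{rem}[Comparison with the original statement]
The RSC theorem of \citet[Section~3.3]{HB} asserts \eqref{eq:rsc}, with $93$ in place
of $81$, for those matrices in part (a) that have $\Spike(\bA)=1$. Its probability is
greater than $1-2\exp(-Cn\theta/\cut^2)$ for an absolute constant $C$, under the
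proviso $Cn\theta>\cut^2$. Part (a) therefore contains that theorem, with $C=1/1296$.
\end{rem}

\begin{rem}[Bounded differences]
The usual elementary substitute for Talagrand's inequality is the bounded differences
inequality, as in the small-ball method of \citet{Men15}. Applied to the capped
squares, it gives an exponent of order $n\theta^2/\cut^4$ instead of $n\theta/\cut^2$.
This falls short of the theorem when $\theta\ll\cut^2$, which is the regime of small
estimation error.
\end{rem}

\begin{rem}[Truncation]
\citet{HB} truncate with $z^2\,\mathbb I(|z|\le\cut)$. This function is not Lipschitz,
and the multipliers in their contraction step depend on $\bA$, so that step needs a
repair. The larger function $z^2\wedge\cut^2$, used here, does not have this problem.
\end{rem}

Part (b) leads directly to the probabilistic error bound of \citet{HB}.

\begin{cor}\label{cor:error}
Let Assumptions~\ref{as:spike}--\ref{as:cut} hold, let $C>0$ be arbitrary, and let
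$\lambda\ge Cb^\star\cut R$. Put $C':=89\vee(93312/C^2)$. With probability at least
\[
1-\PP\big(\lambda<3\nO{\bS}\big)
-\exp\Big(-\frac{18\,n\lambda^2r}{C^2\cut^2b^{\star2}\gmin}\Big),
\]
every $\Bhat$ satisfying \eqref{eq:good} has
$\nF{\Bhat-\Bstar}^2\le C'\lambda^2r/\gmin^2$.
\end{cor}

\begin{proof}
Take $\eta:=72r$ and $s:=\frac{18\lambda}{Cb^\star}\sqrt{\eta/\gmin}\ge s_0$. With the
stated probability, $\lambda\ge3\nO{\bS}$ and the conclusion of
Theorem~\ref{thm:rsc}(b) both hold. Let $\bD:=\Bhat-\Bstar$. Then
$\bD/(2b^\star)\in\mathcal K(\eta)$ by Lemma~\ref{lem:det} and the triangle inequality
for $\Spike$. If $\nL{\bD}<2b^\star s$, then
\[
\nF{\bD}^2\le\frac{4b^{\star2}s^2}{\gmin}=\frac{93312\,\lambda^2r}{C^2\gmin^2}.
\]
Otherwise \eqref{eq:rsc-hom} applies to $\bD/(2b^\star)$, and Lemma~\ref{lem:det} gives
\[
\frac{\gmin}4\nF{\bD}^2\le\frac1n\|\Op(\bD)\|_2^2\le\frac53\lambda\sqrt{2r}\,\nF{\bD}.
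\]
Hence $\nF{\bD}^2\le\frac{800}{9}\lambda^2r/\gmin^2$.
\end{proof}

\section{Tail Bound under Cross-validation}\label{sec:cv}

Fix a partition of $\{1,\dots,n\}$ into $K\ge2$ folds $\mathcal I_k$ of sizes
$n_k\ge n/(2K)$, and fix a set $\Lambda$ of $L$ positive penalties. Let
$\Bhat_{-k}(\lambda)$ be computed from the observations outside $\mathcal I_k$ and
satisfy \eqref{eq:good} for those observations. Let $\bS_{-k}$ and $R_{-k}$ be the
versions of $\bS$ and $R$ for the same observations. Define
\[
\widehat E(\lambda):=\frac1n\sum_{k=1}^K\sum_{i\in\mathcal I_k}
\big(Y_i-\ip{\bX_i,\Bhat_{-k}(\lambda)}\big)^2,\qquad
\Bhat_{\mathrm{cv}}:=\sum_{k=1}^K\frac{n_k}n\Bhat_{-k}(\hat\lambda),
\]
where $\hat\lambda$ minimizes $\widehat E$ over $\Lambda$.

Write $\|z\|_{\psi_p}:=\inf\{t>0:\E e^{|z/t|^p}\le2\}$. In this section we also assume
that
\begin{equation}\label{eq:psi}
\|\ip{\bX,\bA}\|_{\psi_2}\le\Spike(\bA)\qquad\text{for every }\bA.
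\end{equation}
\citet{HB} use this condition implicitly, when they apply their concentration lemma to
the test error.

\begin{thm}
Let Assumptions~\ref{as:spike}--\ref{as:cut} and \eqref{eq:psi} hold. Let the
$\varepsilon_i$ be centered, $\sigma$-sub-Gaussian, and independent of each other and of
the $\bX_i$. Suppose that $\lambda_0\in\Lambda$ satisfies
$\lambda_0\ge Cb^\star\cut\max_kR_{-k}$, and put $M:=\sigma^2\vee b^{\star2}$. Then, for
every $t>0$,
\[
\nL{\Bhat_{\mathrm{cv}}-\Bstar}^2\le\frac{C'\gmax\lambda_0^2r}{\gmin^2}+2t
\]
outside an event of probability at most
\[
2KL\exp\Big[-\frac{c\,n}{K}\Big(\frac{t^2}{M^2}\wedge\frac tM\Big)\Big]
+\sum_{k=1}^K\PP\big(\lambda_0<3\nO{\bS_{-k}}\big)
+K\exp\Big(-\frac{4n\lambda_0^2r}{C^2\cut^2b^{\star2}\gmin}\Big).
\]
Here $C$ and $C'$ are as in Corollary~\ref{cor:error}, and $c>0$ is an absolute
constant.
\end{thm}

\begin{proof}
We use the scalar Bernstein inequality \citep[Corollary~5.17 and Remark~5.18]{Ver}: the
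average of $m$ independent variables with $\psi_1$-norm at most $H$ deviates from its
mean by more than $t$ with probability at most
$2\exp[-c_0m(t^2/H^2\wedge t/H)]$, where $c_0>0$ is absolute.

Put $\bD_k(\lambda):=\Bhat_{-k}(\lambda)-\Bstar$ and
$D(\lambda):=\sum_k\frac{n_k}n\nL{\bD_k(\lambda)}^2$. Fix $k$ and $\lambda$, and
condition on the observations outside $\mathcal I_k$. For $i\in\mathcal I_k$, let
$z_i:=\ip{\bX_i,\bD_k(\lambda)}$ and $w_i:=(\varepsilon_i-z_i)^2-\varepsilon_i^2$. The
$w_i$ are independent with mean $\nL{\bD_k(\lambda)}^2$. Since
$|w_i|\le2z_i^2+\varepsilon_i^2$ and $\|z_i\|_{\psi_2}\le2b^\star$, their $\psi_1$-norms
are at most an absolute multiple of $M$. By Bernstein's inequality and a union bound
over $(k,\lambda)$,
\[
\Big|\widehat E(\lambda)-\frac1n\sum_{i=1}^n\varepsilon_i^2-D(\lambda)\Big|\le t
\qquad\text{for all }\lambda\in\Lambda,
\]
except with probability at most the first of the three terms. Convexity and the choice
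of $\hat\lambda$ then give
$\nL{\Bhat_{\mathrm{cv}}-\Bstar}^2\le D(\hat\lambda)\le D(\lambda_0)+2t$.

Each training set has at least $(K-1)n/(2K)\ge n/4$ observations. Applying
Corollary~\ref{cor:error} to each of them gives
$D(\lambda_0)\le C'\gmax\lambda_0^2r/\gmin^2$, except with probability at most the sum
of the other two terms.
\end{proof}

\appendix

\section{An auxiliary inequality}\label{sec:aux}

\begin{lem}\label{lem:key}
Suppose that $\E\nF{\bX}<\infty$, and let $T$ be a nonempty bounded set of matrices. Let
$\varphi:\IR\to[0,\kappa]$ be $a$-Lipschitz, where $0<\kappa\le2$, and put
$\rho:=1-\kappa/2$. Define random functions on $T$ by
\[
u_i(\bA):=\rho\,\E\varphi(\ip{\bX,\bA})-\varphi(\ip{\bX_i,\bA}),\qquad
v_i(\bA):=2a\,\zeta_i\ip{\bX_i,\bA}.
\]
Then, for every bounded function $g:T\to\IR$,
\begin{equation}\label{eq:key}
\log\E\exp\sup_T\Big(g+\sum_{i=1}^nu_i\Big)\ \le\ \E\sup_T\Big(g+\sum_{i=1}^nv_i\Big).
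\end{equation}
\end{lem}

Only $g=0$ is needed later; the general $g$ makes the induction work. Because $T$ is
bounded, all suprema and infima in the proof are Lipschitz functions of the $\bX_i$.
They are therefore measurable and integrable.

\begin{proof}
\emph{One observation.} Adding a constant to $g$ shifts both sides equally, so assume
$\sup g=0$. Write $\varphi_{\bA}:=\varphi(\ip{\bX_1,\bA})$, and define the random
variables
\[
p:=\sup_{\bA\in T}\Big(\varphi_{\bA}+\frac{g(\bA)}2\Big),\qquad
q:=\inf_{\bA\in T}\Big(\varphi_{\bA}-\frac{g(\bA)}2\Big).
\]
We have $p-q\ge g(\bA)$ for every $\bA$, so $p\ge q$. Since $g\le0$, it follows that
$0\le q\le p\le\kappa$. Using $g\le0$ again, together with $0\le\rho\le1$, we get for
every $\bA$
\[
g(\bA)+u_1(\bA)
\le\rho\,\E\Big(\varphi_{\bA}+\frac{g(\bA)}2\Big)
-\Big(\varphi_{\bA}-\frac{g(\bA)}2\Big)
\le\rho\,\E p-q .
\]
Also $e^{-q}\le1-q+q^2/2\le1-\rho q$, so $\log\E e^{-q}\le-\rho\,\E q$. Therefore
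\begin{equation}\label{eq:pq}
\log\E\exp\sup_T(g+u_1)\le\rho\,\E(p-q)\le\E(p-q).
\end{equation}
By the Lipschitz property,
\begin{align*}
p-q&\le\sup_{\bA,\bA'\in T}\Big(\frac{g(\bA)+g(\bA')}2+a\,|\ip{\bX_1,\bA-\bA'}|\Big)\\
&=\frac12\sup_{\bA\in T}\big(g(\bA)+2a\ip{\bX_1,\bA}\big)
+\frac12\sup_{\bA'\in T}\big(g(\bA')-2a\ip{\bX_1,\bA'}\big),
\end{align*}
where the absolute value was dropped because $\bA$ and $\bA'$ can be exchanged. The last
line is the average of $\sup_T(g+v_1)$ over $\zeta_1$. With \eqref{eq:pq}, this proves
\eqref{eq:key} for $n=1$.

\emph{Induction.} Let $n\ge2$, $U:=\sum_{i<n}u_i$, and $V:=\sum_{i<n}v_i$. Write $\E_n$
for integration over $(\bX_n,\zeta_n)$ and $\E_{<n}$ for integration over the other
pairs. Set
\[
F:=\sup_T(g+v_n+U),\qquad h:=\E_{<n}\sup_T(g+v_n+V).
\]
The one-observation case, with $g+U$ in place of $g$, gives
$\E_n\exp\sup_T(g+U+u_n)\le e^{\E_nF}$. The induction hypothesis, with $g+v_n$ in place
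of $g$, gives $\E_{<n}e^{F-h}\le1$. By Jensen's inequality and Fubini's theorem,
\[
\E\exp\sup_T(g+U+u_n)
\le e^{\E_nh}\,\E_{<n}e^{\E_n(F-h)}
\le e^{\E_nh}\,\E_n\E_{<n}e^{F-h}
\le e^{\E_nh}.
\]
The constant $\E_nh$ is the right-hand side of \eqref{eq:key}.
\end{proof}

\section{Trace regression proofs}

\subsection{Proof of Theorem~\ref{thm:rsc}}\label{sec:pf-rsc}

\begin{proof}
\emph{Part (b).} Inequality \eqref{eq:rsc-hom} is homogeneous in $\bA$, and
$\mathcal K(\eta)$ is closed under multiplication by numbers in $(0,1]$. It is thus
enough to prove \eqref{eq:rsc-hom} on
\[
T:=\big\{\bA\in\mathcal K(\eta):\ \nL{\bA}=s\big\},
\]
which we may assume is nonempty. By Assumption~\ref{as:gamma}, we have
$\E\nF{\bX}^2\le\gmax d_rd_c<\infty$, and $\nN{\bA}\le s\sqrt{\eta/\gmin}$ on $T$. Apply
Lemma~\ref{lem:key} with $g=0$ and
\[
\varphi(z):=\frac{z^2\wedge\cut^2}{18\,\cut^2},\qquad\text{so that}\qquad
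\kappa=\frac1{18},\quad\rho=\frac{35}{36},\quad a=\frac1{9\cut}.
\]
Writing $Z:=\sup_T\sum_iu_i$ and $\tau:=ns^2/(1296\,\cut^2)$, we obtain
\[
\log\E e^Z\le\frac{2n}{9\cut}\,\E\sup_{\bA\in T}\ip{\bS_R,\bA}
\le\frac{2n}{9\cut}\,Rs\sqrt{\frac{\eta}{\gmin}}
=\frac{n\,s\,s_0}{81\,\cut^2}\le16\tau .
\]
Suppose that some $\bA\in T$ violates \eqref{eq:rsc-hom}. Assumption~\ref{as:cut} and
the violation give, respectively,
\[
n\rho\,\E\varphi(\ip{\bX,\bA})\ge\frac{35}{36}\cdot\frac{ns^2/2}{18\,\cut^2}=35\tau,
\qquad
\sum_{i=1}^n\varphi(\ip{\bX_i,\bA})\le\frac{ns^2/4}{18\,\cut^2}=18\tau .
\]
Hence $Z\ge17\tau$. By Markov's inequality,
$\PP(Z\ge17\tau)\le e^{-17\tau}\,\E e^Z\le e^{-\tau}$, which proves (b).

\emph{Part (a).} Apply (b) with $s:=\sqrt\theta\vee s_0$, and let
$\bA\in\mathcal K(\eta)$ satisfy $\nL{\bA}^2\ge\theta$. If $\nL{\bA}\ge s_0$, then
$\nL{\bA}\ge s$, and \eqref{eq:rsc-hom} implies \eqref{eq:rsc}. Otherwise the right-hand
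side of \eqref{eq:rsc}, which equals $\frac14(\nL{\bA}^2-s_0^2)$, is negative.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:det}}\label{sec:pf-det}

We follow the decomposition argument of \citet{RFP}, as used by \citet{Klopp} and
\citet{HB}.

\begin{proof}
Let $\mathbf P$ and $\mathbf Q$ be the orthogonal projections onto the orthogonal
complements of the column and row spaces of $\Bstar$. Put
\[
\bD_2:=\mathbf P\bD\mathbf Q,\qquad
\bD_1:=\bD-\bD_2=(\mathbf I-\mathbf P)\bD+\mathbf P\bD(\mathbf I-\mathbf Q).
\]
The matrix $\bD_1$ has rank at most $2r$ and is orthogonal to $\bD_2$, so
$\nN{\bD_1}\le\sqrt{2r}\,\nF{\bD}$. The row and column spaces of $\bD_2$ are orthogonal
to those of $\Bstar$, so
\[
\nN{\Bhat}\ge\nN{\Bstar+\bD_2}-\nN{\bD_1}=\nN{\Bstar}+\nN{\bD_2}-\nN{\bD_1}.
\]
Expand $\mathcal L(\Bhat)\le\mathcal L(\Bstar)$ and use
$\ip{\bS,\bD}\le\frac\lambda3(\nN{\bD_1}+\nN{\bD_2})$ to get
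\[
0\le\frac1n\|\Op(\bD)\|_2^2
\le2\ip{\bS,\bD}+\lambda\big(\nN{\Bstar}-\nN{\Bhat}\big)
\le\frac\lambda3\big(5\nN{\bD_1}-\nN{\bD_2}\big).
\]
This gives the second claim. It also gives $\nN{\bD_2}\le5\nN{\bD_1}$, and hence
$\nN{\bD}\le6\nN{\bD_1}\le\sqrt{72r}\,\nF{\bD}$.
\end{proof}

\end{document}
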